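# Compressive Matrix Completion Without the Mask: Exact MMSE at Low Rank and a Lower Bound for Every Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive matrix completion, proposed by Zou, Zhang and Yang as an application of ML-BiGAMP, a partially observed $n\times K$ matrix of rank $r$ is stored as a linear sketch with $m$ rows. We determine how small $m$ can be when the sampling mask is not stored. We assume Gaussian factors, $K$ proportional to $n$, a constant sampling rate, and Gaussian noise of constant positive variance on the sampled entries. For $r\le n/\mathrm{polylog}\,n$, the answer is $\max\{n^{2/3},\sqrt{rn}\}$ up to logarithmic factors. The lower bound holds for every sketching matrix chosen independently of the data. For $r\le n^{1/3}/\mathrm{polylog}\,n$ and $m$ of order $n^{2/3}$, we find the exact limiting MMSE of a Gaussian sketch and show that its convex envelope is the exact optimum over all sketches. Both are attained in polynomial time. Finally, in the proportional limit with small aspect ratios, we exhibit instances where the state evolution of ML-BiGAMP, from any positive initialization, predicts an error close to zero, while every estimator has error close to the prior variance.

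## I. Introduction

Zou, Zhang and Yang [1] studied cascades of bilinear mixing steps and componentwise channels. Building on the single-layer theory of [2], [3], they proposed the ML-BiGAMP algorithm and a state evolution (SE) for its error. One application introduced in [1, Sec. II-D] is *compressive matrix completion*. Some entries of a low-rank matrix are observed in noise, and a second layer compresses the result to save memory:

$$
\mathbf Y=\mathbf H\mathbf V,\qquad \mathbf V=\boldsymbol\Omega\odot(\mathbf Z+\sigma\mathbf W),\qquad \mathbf Z=\mathbf U\mathbf X. \tag{1}
$$

Here $\mathbf Z\in\mathbb R^{n\times K}$ has rank $r$, $\boldsymbol\Omega$ is a binary mask, and the same sketch $\mathbf H\in\mathbb R^{m\times n}$ acts on every column. The experiment in [1] uses $m=n/2$ and gives the mask to the decoder.

At a constant sampling rate, however, the mask alone occupies $\Theta(nK)$ bits. To save more than a constant factor, one must discard it and treat it as noise of the first layer. We ask how far the compression can then be pushed.

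Each column of $\mathbf V$ has $\Theta(n)$ nonzero entries, so it cannot be decoded from $o(n)$ measurements. Low-rank recovery from column sketches, as in [9], uses a fresh matrix for each column. With a shared matrix, the mean of the data depends on $\mathbf U$ only through $\mathbf{HU}$, and the remaining information must come from the fluctuations created by the mask.

It is known that second moments can be learned from very short sketches [6], [7]. The closest work we know is by Ramesh, Murthy and Tyagi [8]. For independent random sketches of $k$-sparse vectors, they showed that recovering a common support takes $(k/m)^2$ samples, up to a logarithm. In (1), second moments determine each row of $\mathbf U$ only up to sign, and the signs require third moments. A cubic law of similar origin appears in multireference alignment [10]. We are not aware of earlier thresholds for (1) with a hidden mask. Compared with [8], our converse covers arbitrary sketching matrices and, at low rank, has the exact constant.

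The SE of multi-layer message passing is rigorous when the Gaussian matrices are known [5]. For unknown matrices of extensive rank, Maillard et al. [4], following Schmidt, argued that the predictions of [3] and [1] neglect relevant correlations. Our lower bound proves that the discrepancy in (1) can be as large as possible.

Under Assumption 1 below, our contributions are as follows.

- We give a polynomial-time algorithm that achieves vanishing error from $\max\{n^{2/3},\sqrt{rn}\}\,\mathrm{polylog}\,n$ Gaussian rows, for $r\le n/\mathrm{polylog}\,n$. No sketch and no estimator improves this by more than logarithmic factors. With the mask, $r\,\mathrm{polylog}\,n$ rows suffice.
- For $r\le n^{1/3}/\mathrm{polylog}\,n$, we find the exact minimum mean square error (MMSE) in the critical window, both for a Gaussian sketch and for the best sketch. The Gaussian sketch is strictly suboptimal at small budgets.
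- In the proportional limit of [1], we give instances where the SE predicts an error arbitrarily close to $0$ and the true MMSE is arbitrarily close to $1$.

Section II specifies the model. Sections III and IV present the algorithm and its error. Section V gives the matching lower bounds, and Section VI compares them with the SE. Proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. $\|\cdot\|_p$ is the $L^p$ or $\ell^p$ norm, and $\mathrm{He}_p$ is the monic Hermite polynomial. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $A=\tilde O(B)$ if $|A|\le B\log^Cn$ w.o.p., with $C$ independent of the dimensions, the indices and the sketch. For matrices this refers to the operator norm.

## II. Compressive Matrix Completion With a Hidden Mask

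### A. Problem Formulation

**Assumption 1.** The constants $\epsilon\in(0,1)$ and $\sigma>0$ are fixed, and $K/n$ has a positive finite limit. All entries of $\mathbf U\in\mathbb R^{n\times r}$, $\mathbf X\in\mathbb R^{r\times K}$, $\mathbf W$ and $\boldsymbol\Omega$ are independent. Their laws are $\mathcal N(0,1/r)$, $\mathcal N(0,1)$, $\mathcal N(0,1)$ and Bernoulli$(\epsilon)$, respectively. The sketch $\mathbf H$ is independent of these matrices.

In the notation of [1], $(N_1,N_2,N_3)=(r,n,m)$. We call $\mathbf H$ *Gaussian* if its entries are i.i.d. standard normal. The quantity of interest is

$$
\mathsf{mmse}(\mathbf H)=\frac1{nK}\,\mathbb E\big\|\mathbf Z-\mathbb E[\mathbf Z\mid\mathbf Y,\mathbf H]\big\|_F^2\in[0,1].
$$

It is unaffected by the nonuniqueness of the factorization $\mathbf Z=\mathbf{UX}$. The model in [1] also adds noise to $\mathbf Y$. Our lower bounds remain valid after such noise or any further layers, and Remark 1 treats the upper bounds.

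Write $u_i^T$ for the rows of $\mathbf U$, and $x_k,v_k$ for the columns of $\mathbf X,\mathbf V$. Put $\delta=m/n$ and $\boldsymbol\Xi=\mathbf V-\epsilon\mathbf Z$. Given $\mathbf Z$, the entries

$$
\xi_{ik}=(\omega_{ik}-\epsilon)z_{ik}+\sigma\omega_{ik}w_{ik}
$$

are independent and centered. They have variance $\nu(z_{ik}^2)$ and third cumulant $\kappa(z_{ik})$, where

$$
\nu(s)=\epsilon(1-\epsilon)s+\epsilon\sigma^2,\qquad
\kappa(z)=\epsilon(1-\epsilon)\big[(1-2\epsilon)z^3+3\sigma^2z\big]. \tag{2}
$$

### B. The Equivalent Scalar Channel

A uniform sign $s$ observed as $\sqrt\gamma\,s+g$, with $g\sim\mathcal N(0,1)$, has MMSE

$$
\mathcal E(\gamma)=1-\mathbb E\tanh(\gamma+\sqrt\gamma g)=\mathbb E\big(1-\tanh(\gamma+\sqrt\gamma g)\big)^2 .
$$

For $u\sim\mathcal N(0,I_r/r)$ and $x\sim\mathcal N(0,I_r)$, define

$$
\Gamma(u)=\mathbb E_x\frac{\kappa(u\cdot x)^2}{6\,\nu(|x|^2/r)^3},\qquad
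M_r(t)=\mathbb E_u\big[|u|^2\,\mathcal E(t^3\Gamma(u))\big]. \tag{3}
$$

Thus $M_r(t)$ is the error when a row $u$ is known up to sign and its sign is observed at signal-to-noise ratio $t^3\Gamma(u)$. It decreases continuously from $M_r(0)=1$ to $M_r(\infty)=0$.

As $r\to\infty$, the law of large numbers gives $M_r(t)\to M_\infty(t)=\mathcal E(t^3\Gamma_\infty)$, where

$$
\Gamma_\infty=\frac{(1-\epsilon)^2\big[2(1-2\epsilon)^2+3(1-2\epsilon+\sigma^2)^2\big]}{2\epsilon(1-\epsilon+\sigma^2)^3}. \tag{4}
$$

By monotonicity, the convergence is uniform in $t$. We write $M$ for $M_r$ when $r$ is fixed, and for $M_\infty$ when $r\to\infty$.

Throughout, $\Lambda=(\log n)^{C_0}$ for a sufficiently large constant $C_0$. The exponents hidden in $\tilde O$ do not depend on $C_0$.

## III. The Algorithm

### A. Description

Let $P=\mathbf H^T(\mathbf{HH}^T)^{-1}\mathbf H$. The decoder can compute $P\mathbf V$ from $\mathbf Y$. Split the columns into sets $\mathcal K_0,\mathcal K_1,\mathcal K_2$, where the first two have size $K_0=\lfloor K/\log n\rfloor$.

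**Algorithm 1.**

1. *Column factors.* Let $B\in\mathbb R^{n\times r}$ contain the top $r$ left singular vectors of $(Pv_k)_{k\in\mathcal K_0}$, and put $R=P-BB^T$. For $k\notin\mathcal K_0$, set
$$
\hat x_k=\frac1\epsilon\sqrt{\frac rm}\,B^Tv_k,\qquad
b_{ik}=\frac{(Rv_k)_i}{\sqrt{P_{ii}}},\qquad
\hat\tau_k^2=\max\Big\{\frac{|Rv_k|^2}m,\frac{\epsilon\sigma^2}2\Big\}.
$$

2. *Rows up to sign.* Form
$$
T_i=\frac{I_r}r+\frac1{2\delta\epsilon(1-\epsilon)K_0}\sum_{k\in\mathcal K_1}(b_{ik}^2-\hat\tau_k^2)(\hat x_k\hat x_k^T-I_r).
$$
Let $\hat u_i$ be a top eigenvector of $T_i$, with squared length $\max\{\lambda_{\max}(T_i),0\}$.

3. *Signs.* Compute
$$
L_i=\frac{\delta^{3/2}}6\sum_{k\in\mathcal K_2}\kappa(\hat u_i\cdot\hat x_k)\,\frac{b_{ik}^3-3\hat\tau_k^2b_{ik}}{\hat\tau_k^6}.
$$

4. *Output.* For $k\in\mathcal K_2$, let $\hat z_{ik}$ be $\tanh(L_i)\,\hat u_i\cdot\hat x_k$, clipped to absolute value $(\log n)^{1/4}$. Set all other entries to zero.

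### B. Relation to Previous Algorithms and Complexity

Step 1 is principal component analysis. Step 2 is a weighted version of the back-projection variance estimator in [7], [8]. Step 3 extracts the signs, which second moments cannot see. With the usual cost for dense matrix decompositions, the algorithm takes $O(n^2(m+r^2))$ arithmetic operations.

## IV. Performance Analysis

All propositions are under Assumption 1.

**Proposition 1 (Achievability).** Let $\mathbf H$ be Gaussian, and let $r$ be fixed or tend to infinity. Suppose that
$$
\Lambda\sqrt{rn}\le m\le n/\Lambda,\qquad mK^{1/3}/n\to t\in(0,\infty].
$$
Then Algorithm 1 satisfies $\limsup\,\mathbb E\|\hat{\mathbf Z}-\mathbf Z\|_F^2/(nK)\le M(t)$.

**Proposition 2 (Known mask).** Let $\mathbf H$ be Gaussian, $r\le n/\Lambda^5$ and $m\ge\Lambda r$. If the decoder is also given $\boldsymbol\Omega$, a polynomial-time estimator has error tending to zero.

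*Proof:* See Appendix B for both propositions.

**Remark 1 (Finite precision and output noise).** Proposition 1 needs only $O(\log n)$ bits per entry of $\mathbf Y$. Given $(\mathbf Z,\boldsymbol\Omega,\mathbf H)$, each column of $\mathbf Y$ is Gaussian, with covariance at least $I$ w.o.p. Averaging a density $p$ over cells of width $h$ in one coordinate moves it by at most $h\|\partial p\|_1$ in $L^1$. Hence rounding to the grid $n^{-3}\mathbb Z$, followed by uniform dithering at the decoder, changes the law of $\mathbf Y$ by $O(1/n)$ in total variation. At fixed rank, $n^{5/3}\,\mathrm{polylog}\,n$ bits of $\mathbf Y$ therefore suffice for vanishing error, whereas the mask has $\Theta(n^2)$ bits.

Constant output noise does not change the exponent either. Suppose we observe $n^{-1/2}\mathbf{HV}$ plus white Gaussian noise of variance $\sigma_0^2$. After back-projection, the noise covariance is at most $2\sigma_0^2P$ w.o.p., and the decoder can add noise to make it equal to this. Appendix B then applies with $\nu+2\sigma_0^2$ in place of $\nu$.

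## V. Relation to the Exact MMSE Estimator

Let $M^\cup$ be the largest convex function on $[0,\infty)$ that lies below $M$.

**Proposition 3 (Exact MMSE and optimal sketch).** Let $r$ be fixed, or let $r\to\infty$ with $r\le n^{1/3}/\Lambda^5$. Suppose that $mK^{1/3}/n\to t\in(0,\infty)$.

(a) If $\mathbf H$ is Gaussian, then $\mathsf{mmse}(\mathbf H)\to M(t)$, and Algorithm 1 attains this limit.

(b) Over all sketches,
$$
\inf_{\mathbf H\in\mathbb R^{m\times n}}\mathsf{mmse}(\mathbf H)\to M^\cup(t).
$$
This limit is attained by a block-diagonal sketch with at most two Gaussian blocks, with Algorithm 1 run on each block.

*Proof:* See Appendices C and D.

**Remark 2.** Since $\mathcal E(\gamma)\ge1-\gamma$, we have $M(t)\ge1-O(t^3)$. In contrast, $M^\cup(t)\le1-t(1-M(1))$ for $t\le1$. At small budgets it is therefore strictly better to sketch only some of the rows of $\mathbf V$.

**Remark 3.** At $\epsilon=1/2$, (4) becomes $\Gamma_\infty=6\sigma^4/(1+2\sigma^2)^3$, which increases on $0<\sigma<1$. In this range, more noise lowers the MMSE. The noise falls only on sampled entries, and at $\epsilon=1/2$ it is the only source of skewness.

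**Proposition 4 (Threshold at general rank).** Let $r\le n/\Lambda^5$ and $m_*=\max\{n^{2/3},\sqrt{rn}\}$.

(a) If $m=o(\sqrt{rn})$ or $m\le m_*/\Lambda^3$, then $\inf_{\mathbf H}\mathsf{mmse}(\mathbf H)\to1$.

(b) If $m\ge\Lambda m_*$ and $\mathbf H$ is Gaussian, then Algorithm 1, run on $\lceil\Lambda m_*\rceil$ of the rows, has error tending to zero.

*Proof:* See Appendix E.

## VI. Comparison With State Evolution and Discussion

With the mask hidden, (1) is a two-layer instance of the model in [1]. Its first channel is $(1-\epsilon)\delta_0+\epsilon\mathcal N(z,\sigma^2)$, where $\delta_0$ is the point mass at zero. Its second matrix is known and its second channel is noiseless. The SE [1, Algorithm 2] predicts the error $\chi_z^{(1)}-q_z^{(1)}$ for $\mathbf Z$.

**Proposition 5.** Let $\mathbf H$ be Gaussian, $K=n$, $r=\lfloor\rho n\rfloor$ and $m=\lfloor\rho^{3/4}n\rfloor$, with $\rho\in(0,1)$ fixed.

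(a) We have $\lim_{\rho\to0}\liminf_{n\to\infty}\mathsf{mmse}(\mathbf H)=1$. This holds even if $\mathbf X$ is revealed.

(b) From any initialization with $q_x^{(1)},q_h^{(1)}>0$, the error predicted by the SE has limit superior, over iterations, at most $4(1+\sigma^2)\rho^{1/4}/\epsilon$.

*Proof:* See Appendix E.

**Remark 4.** The SE also has a fixed point at zero overlap, which is unstable for small $\rho$ by (b). Side information that moves the algorithm away from this point does not remove the discrepancy. Revealing $\mathbf U$ through a Gaussian channel of signal-to-noise ratio $s$ per entry only divides our lower bound by $1+s$.

The SE behaves as though every column supplied new first-moment information about $\mathbf U$, which would make $m\gg r$ sufficient. A shared sketch does not supply this information. Proposition 5 makes no claim about the known-mask experiment in [1].

## VII. Conclusion

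Under Assumption 1 and for $r\le n/\mathrm{polylog}\,n$, compressive matrix completion without the mask needs $\max\{n^{2/3},\sqrt{rn}\}$ rows, up to logarithmic factors. For $r\le n^{1/3}/\mathrm{polylog}\,n$, the optimal error over all sketches is the convex envelope of a scalar-channel MMSE. We have not determined the exact constants at higher rank, and our lower bounds require $\sigma>0$.

## Appendix A: Standard Tools

**(T1) Concentration [15].** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$. Suppose $\xi$ has independent centered entries of sub-Gaussian norm $\tilde O(1)$. Then $c\cdot\xi=\tilde O(|c|)$ and $\xi^TA\xi-\mathbb E\xi^TA\xi=\tilde O(\|A\|_F)$. An $n\times K$ matrix with such entries has norm $\tilde O(\sqrt n)$.

**(T2) Matrix Bernstein and Chernoff [16].** Let $A_j$ be independent symmetric $d\times d$ matrices, with $d\le n$ and $\|A_j\|\le a$. Then
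$$
\sum_j(A_j-\mathbb EA_j)=\tilde O\Big(a+\Big\|\sum_j\mathbb EA_j^2\Big\|^{1/2}\Big).
$$
If also $A_j\succeq0$ and $\sum_j\mathbb EA_j=\mu I$, then $\sum_jA_j\succeq\mu I/2$ except with probability $de^{-\mu/(8a)}$.

**(T3) Reweighting [11, Lemma 1].** For any $h_1,\dots,h_n\in\mathbb R^m$ and $\alpha>0$, there are weights $\pi_j\in[0,1]$, at most $m/\alpha$ of them different from $1$, such that
$$
\pi_j^2\,h_j^T\Big(\sum_l\pi_l^2h_lh_l^T\Big)^+h_j\le\alpha\quad\text{for all }j.
$$

**(T4) Gaussian channels [17], [18].** For $y=\sqrt\gamma\,\xi+g$, the mutual information has derivative $\mathrm{mmse}(\gamma)/2$, and $\mathrm{mmse}'(\gamma)=-\mathbb E[\mathrm{Var}(\xi\mid y)^2]$. If $\xi$ is centered and sub-Gaussian, it follows that
$$
D_{\rm KL}(a\xi+g\,\|\,g)=\frac12\int_0^{a^2}\big(\mathbb E\xi^2-\mathrm{mmse}(\gamma)\big)\,d\gamma\le\frac{a^4}4\,\mathbb E\xi^4 . \tag{5}
$$

The variables whose expectations we estimate have moments bounded by powers of $n$. We may therefore discard the complement of an overwhelming event inside an expectation, and truncate before applying (T2). By Markov's inequality, an overwhelming event remains overwhelming after conditioning, for an overwhelming set of values of the conditioning variables.

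## Appendix B: Proofs of Propositions 1 and 2

Put $\zeta=\sqrt{rn}/m$. In Proposition 1 we have $\zeta,\delta\le1/\Lambda$, so $\tilde O(\sqrt\zeta+\sqrt\delta)=o(1)$. Also $m\ge cn^{2/3}$ for some $c>0$. We use the relations

$$
\frac rm=\zeta^2\delta,\quad \sqrt{\frac rn}=\zeta\delta,\quad \frac{\sqrt r}m=\frac\zeta{\sqrt n},\quad m^{-1/2}=O(\min\{\delta,\zeta\}),\quad n^{-1/2}=O(\delta^{3/2}).
$$

### A. The Subspace Step

Since $P$ is a uniformly random projection of rank $m$,
$$
P_{ii}=\delta\big(1+\tilde O(m^{-1/2})\big),\qquad P_{ij}=\tilde O(\sqrt m/n)\quad(i\ne j). \tag{6}
$$

Let the subscript $0$ denote the columns in $\mathcal K_0$. The norm $\|R\mathbf V_0\|$ is the $(r+1)$-st singular value of $P\mathbf V_0$, so it is at most $\|\boldsymbol\Xi\|$. Thus $\epsilon\|R\mathbf U\mathbf X_0\|\le2\|\boldsymbol\Xi\|=\tilde O(\sqrt n)$. The least singular value of $\mathbf X_0$ is at least $\sqrt{K_0}/2$ w.o.p., so $\|R\mathbf U\|=\tilde O(1)$.

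Define the square matrix $\Theta=\sqrt{r/m}\,B^T\mathbf U$. By (T1),
$$
\Theta^T\Theta=\frac rm(\mathbf U^TP\mathbf U-\mathbf U^TR\mathbf U)=I+\tilde O(\sqrt{r/m}),\qquad
\hat x_k=\Theta x_k+\frac1\epsilon\sqrt{\frac rm}B^T\xi_k . \tag{7}
$$

Let $a^{0,i}=Pe_i/\sqrt{P_{ii}}$ and $a^i=Ra^{0,i}$, so that $b_{ik}=a^i\cdot v_k$. By (6),
$$
\sum_i\big(|a^i-a^{0,i}|^2+|\mathbf U^Ta^i|^2\big)\le\frac2\delta\big(r+\|R\mathbf U\|_F^2\big)=\tilde O(r/\delta).
$$
Hence all but $n/\log n$ indices $i$ are *good*, meaning that
$$
|a^i-a^{0,i}|+|\mathbf U^Ta^i|=\tilde O(\zeta\sqrt\delta). \tag{8}
$$

Condition on $\mathbf H,\mathbf U$ and the columns in $\mathcal K_0$. Fix a good $i$ and drop the superscript. By (6) and (8), $\|a^0\|_4+\|a\|_4=\tilde O(\sqrt\delta)$.

### B. Moments of a Fresh Column

Consider a fresh column $v=\epsilon\mathbf Ux+\xi$. Write
$$
z_j=u_j\cdot x,\quad \kappa_j=\kappa(z_j),\quad \tau^2=\nu(|x|^2/r),\quad D=\mathrm{diag}\big(\nu(z_j^2)-\tau^2\big).
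$$
Given only $(\mathbf H,x)$, the pairs $(D_{jj},\kappa_j)$ are i.i.d., centered and $\tilde O(1)$. Therefore (6) and (T2) give

$$
\begin{gathered}
\|PDP\|=\tilde O(\sqrt\delta),\qquad \frac{|\mathrm{tr}\,PD|}m+\Big|\sum_{j\ne i}(a_j^0)^2D_{jj}\Big|=\tilde O(n^{-1/2}),\\
\Big|\sum_{j\ne i}(a^0_j)^3\kappa_j\Big|+\frac1m\Big|\sum_jP_{jj}a_j^0\kappa_j\Big|=\tilde O(1/n).
\end{gathered}\tag{9}
$$

In the rest of this subsection, condition also on $x$ and take expectations over $\xi$. The first three cumulants of $b=a\cdot v$ are

$$
\tilde O(\zeta\sqrt\delta),\qquad \tau^2+\delta D_{ii}+\tilde O(\zeta\delta),\qquad \delta^{3/2}\big(\kappa_i+\tilde O(\zeta)\big). \tag{10}
$$

The first follows from (8). The second equals $\tau^2|a|^2+a^TDa$. Here $|a|^2=1-|a-a^0|^2$, and replacing $a$ by $a^0$ in $a^TDa$ costs at most $2\|PDP\|\,|a-a^0|$. The third equals $\sum_ja_j^3\kappa_j$. Replacing $a$ by $a^0$ costs $\tilde O(|a-a^0|(\|a\|_4+\|a^0\|_4)^2)$. Both formulas then follow from (6) and (9).

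Let $c$ be a vector with $|c|=\tilde O(\zeta\sqrt\delta)$. Let $\varphi$ be a polynomial of degree at most three with $\tilde O(1)$ coefficients. We claim that

$$
\begin{aligned}
\mathbb E[b\,\varphi(c\cdot\xi)]&=\tilde O(\zeta\sqrt\delta),\\
\mathbb E[(b^2-\tau^2)\varphi(c\cdot\xi)]&=\delta\big[D_{ii}\varphi(0)+\tilde O(\zeta)\big],\\
\mathbb E[(b^3-3\tau^2b)\varphi(c\cdot\xi)]&=\delta^{3/2}\big[\kappa_i\varphi(0)+\tilde O(\zeta)\big].
\end{aligned}\tag{11}
$$

To prove this, expand $\mathbb E[b^p(c\cdot\xi)^l]$ as a sum over partitions of products of cumulants. The subtractions in (11) replace the weight of a block $\{b,b\}$ by $\mathrm{Var}(b)-\tau^2$. By (10), a block consisting of $j$ copies of $b$ then has weight $\tilde O(\delta^{j/2})$, with an extra factor $\zeta$ if $j=1$.

A block with $j$ copies of $b$ and at least one copy of $c\cdot\xi$ has weight $\tilde O(\zeta\delta^{j/2})$. Indeed, Cauchy–Schwarz bounds it by $\tilde O(|c|)$ if $j\le1$, and by $\tilde O(\|a\|_4^j|c|)$ if $j\ge2$. So every partition carries a factor $\zeta$, unless $l=0$, $p\ge2$ and all copies of $b$ form one block. This proves (11).

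Next let $\Delta=|Rv|^2/m-\tau^2$. We have
$$
|Rv|^2=|P\xi|^2-|B^T\xi|^2+2\epsilon\,\xi^TR\mathbf Ux+\epsilon^2|R\mathbf Ux|^2.
$$
The last three terms have mean $\tilde O(r)$ and fluctuation $\tilde O(\sqrt r)$. By (9) and (T1),
$$
\mathbb E\Delta=\tilde O(\zeta\delta),\qquad \Delta=\tilde O(\delta). \tag{12}
$$
In particular, $\hat\tau^2=\tau^2+\Delta$ w.o.p.

We need one more estimate. For any polynomial $G$ of bounded degree in $(a\cdot\xi,c\cdot\xi)$ with $\tilde O(1)$ coefficients,
$$
\mathrm{Cov}(\Delta,G)=\tilde O(\zeta\delta^{3/2}). \tag{13}
$$
The last three terms of $|Rv|^2$ contribute $\tilde O(\sqrt r/m)$. We split $|P\xi|^2/m$ into its off-diagonal and diagonal parts.

For $j\ne l$, the cumulant expansion of $\mathbb E[\xi_j\xi_lG]$ must place $\xi_j$ and $\xi_l$ in different blocks, neither a singleton. It is therefore a bounded sum of products $f_jf'_l$, where the vectors $f,f'$ have length $\tilde O(1)$. Since $\|P-\mathrm{diag}P\|\le1$, the off-diagonal part contributes $\tilde O(1/m)$.

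The centered diagonal part has $L^2$ norm $\tilde O(n^{-1/2})$. Replacing $(a,c)$ by $(a^0,0)$ in $G$ thus costs $\tilde O(\zeta n^{-1/2})$. Every term in the remaining cumulant expansion has a factor
$$
\frac1m\sum_jP_{jj}(a_j^0)^l\,\mathrm{cum}(\xi_j^2,\underbrace{\xi_j,\dots,\xi_j}_{l}),\qquad l\ge1.
$$
This factor is $\tilde O(1/n)$, by (9) if $l=1$ and by $|a^0|=1$ if $l\ge2$. All these contributions are $\tilde O(\zeta n^{-1/2})$, which proves (13).

### C. Rows Up to Sign

For a unit vector $e$, (7) gives $e\cdot\hat x=e\cdot\Theta x+c\cdot\xi$ with $|c|=\zeta\sqrt\delta/\epsilon$. By (11) and (12),
$$
\mathbb E\big[(b^2-\hat\tau^2)((e\cdot\hat x)^2-1)\mid x\big]=\delta\big[D_{ii}((e\cdot\Theta x)^2-1)+\tilde O(\zeta)\big].
$$
Now $D_{ii}=\epsilon(1-\epsilon)x^TAx$ with $A=u_iu_i^T-I/r$. For any vector $w$,
$$
\mathbb E\big[x^TAx\,((w\cdot x)^2-1)\big]=2w^TAw+(|w|^2-1)\,\mathrm{tr}A .
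$$
Taking $w=\Theta^Te$ yields $\mathbb ET_i=\Theta u_iu_i^T\Theta^T+\tilde O(\zeta)$.

The matrices $(b_{ik}^2-\hat\tau_k^2)(\hat x_k\hat x_k^T-I)$ are conditionally independent. Their norms and matrix second moments are $\tilde O(r)$. By (T2), $T_i-\mathbb ET_i=\tilde O(\delta^{-1}\sqrt{r/n})=\tilde O(\zeta)$.

Weyl's inequality now gives $\hat u_i\hat u_i^T=\Theta u_iu_i^T\Theta^T+\tilde O(\zeta)$. Since $|p-q|\,|p+q|\le2\|pp^T-qq^T\|$, there is a sign $s_i$ such that
$$
\hat u_i=s_i\Theta u_i+\tilde O(\sqrt\zeta). \tag{14}
$$

### D. Signs

Condition also on the columns in $\mathcal K_1$. For a fresh column, (7) and (14) show that both $\hat u_i\cdot\Theta x$ and $\hat u_i\cdot\hat x$ equal $s_iz_i+\tilde O(\sqrt\zeta)$. Their difference is $c\cdot\xi$ for a vector with $|c|=\tilde O(\zeta\sqrt\delta)$.

Put $\psi(y)=\kappa(\hat u_i\cdot\hat x)(b^3-3yb)/y^3$. By (12),
$$
\psi(\hat\tau^2)=\psi(\tau^2)+\Delta\psi'(\tau^2)+\tilde O(\delta^2).
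$$
By (11), $\mathbb E[\psi'(\tau^2)\mid x]=\tilde O(\sqrt\delta)$. Thus (12) and (13) bound the conditional mean of the middle term by $\tilde O(\zeta\delta^{3/2})$. Applying (11) to the first term and averaging over $x$ gives
$$
\mathbb E\psi(\hat\tau^2)=6\delta^{3/2}\big(s_i\Gamma(u_i)+o(1)\big).
$$
Given $x$, the cumulants of $b$ differ from those of $\mathcal N(0,\tau^2)$ by $\tilde O(\sqrt\delta)$. Hence
$$
\mathbb E\psi(\hat\tau^2)^2=36\Gamma(u_i)+o(1),\qquad \mathbb E|\psi(\hat\tau^2)|^3=\tilde O(1).
$$

So $s_iL_i$ is a sum of i.i.d. terms, and its mean and variance are both $|\mathcal K_2|\delta^3(\Gamma(u_i)+o(1))$. If $t<\infty$, the third absolute moments of these terms sum to $\tilde O(K\delta^{9/2})=o(1)$. The central limit theorem gives
$$
\mathbb E(1-\tanh(s_iL_i))^2=\mathcal E(t^3\Gamma(u_i))+o(1).
$$
If $t=\infty$, Chebyshev's inequality gives $s_iL_i\to\infty$ in probability. Here $\Gamma(u_i)$ is bounded away from zero in probability, because $\kappa$ is a nonzero polynomial.

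Before clipping, the mean square error on a good row over $\mathcal K_2$ is $|u_i|^2(1-\tanh(s_iL_i))^2+o(1)$ w.o.p. Clipping adds $o(1)$ in expectation, since
$$
|\mathrm{clip}(y)-z|\le|y-z|+|z-\mathrm{clip}(z)|.
$$
The remaining rows and columns form an $O(1/\log n)$ fraction of the entries. Their estimates are bounded by $(\log n)^{1/4}$, so they contribute $o(1)$. This proves Proposition 1. ∎

### E. Known Mask

Keep $\lceil\Lambda r\rceil$ rows and run Step 1. The proofs of (6) and (7) still apply. Set
$$
\hat u_i=\frac1{\epsilon(1-\epsilon)K_0}\sum_{k\in\mathcal K_1}(\omega_{ik}-\epsilon)\frac{(Pv_k)_i}{P_{ii}}\,\hat x_k .
$$
For a fresh column, write $(Pv)_i/P_{ii}=v_i+b'$ and $\hat x=\hat x'+fv_i$, where $b'$ and $\hat x'$ do not involve the entry $v_i$. Then $b'=\tilde O(\delta^{-1/2})$, because the entries of $v$ are independent and centered given only $(\mathbf H,x)$. Also $|f|=O(\sqrt{r\delta/m})$, because $|B^Te_i|^2\le P_{ii}$.

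Condition on $(\mathbf H,\mathbf U,B,x)$. The mean of a summand, divided by $\epsilon(1-\epsilon)$, is
$$
z_i\,\mathbb E\hat x'+(z_i\,\mathbb Eb'+z_i^2+\sigma^2)f=z_i\Theta x+\tilde O(\sqrt{r/m}).
$$
Averaging over $x$ shows that $\hat u_i$ has mean $\Theta u_i+\tilde O(\sqrt{r/m})$. Its total variance is $\tilde O(r/(\delta K_0))=\tilde O(r/m)$. By (7), the clipped values of $\hat u_i\cdot\hat x_k$ for $k\in\mathcal K_2$, with zero elsewhere, have vanishing error. ∎

## Appendix C: Reduction of an Arbitrary Sketch

The noise on a small set of rows acts as isotropic noise for all other rows. The next lemma makes this precise.

**Lemma 1.** Fix $\mathbf H$ and $\alpha,\beta\in(0,1)$, and put $\eta^2=\epsilon\beta\sigma^2/2$. There are a set $\mathcal I\subset[n]$, a dimension $d\le m$, and vectors $q_j\in\mathbb R^d$ satisfying
$$
|\mathcal I^c|\le3\beta n+m/\alpha,\qquad |q_j|^2\le\alpha,\qquad Q:=\sum_{j\in\mathcal I}q_jq_j^T\preceq I,
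$$
with the following property. Let $\mathbf Y^\circ$ have columns
$$
y_k^\circ=\sum_{j\in\mathcal I}q_jv_{jk}+\eta g_k, \tag{15}
$$
where the $g_k$ are independent standard Gaussian vectors. Let $\mathsf{mmse}^\circ$ be the least expected squared error for the rows $\mathcal I$ of $\mathbf Z$ given $(\mathbf Y^\circ,\mathbf X)$, divided by $nK$. Then, even if $\mathbf X$ is revealed in the original problem,
$$
\mathsf{mmse}(\mathbf H)\ge\big(1-2mKe^{-\epsilon\beta/(8\alpha)}\big)\,\mathsf{mmse}^\circ .
$$
If the projection $P$ onto the row space of $\mathbf H$ has $\max_jP_{jj}\le\alpha$, one can take $|q_j|^2=P_{jj}$.

*Proof.* Apply (T3) to the columns $h_j$ of $\mathbf H$, taking all $\pi_j=1$ if $\max_jP_{jj}\le\alpha$. Whitening the vectors $\pi_jh_j$ within their span gives a linear map $T$ and vectors $q_j$ with
$$
\pi_jh_j=Tq_j,\qquad \sum_{j=1}^nq_jq_j^T=I_d,\qquad |q_j|^2\le\alpha .
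$$

Include each index in a set $\mathcal R$ independently with probability $\beta$. By (T2), the event
$$
\sum_{j\in\mathcal R}\omega_{jk}q_jq_j^T\succeq\frac{\epsilon\beta}2I\quad\text{for all }k \tag{16}
$$
fails with probability at most $mKe^{-\epsilon\beta/(8\alpha)}$. By Markov's inequality, we can fix $\mathcal R$ with $|\mathcal R|\le3\beta n$ and at most twice this failure probability. Set $\mathcal I=\{j\notin\mathcal R:\pi_j=1\}$.

Reveal $\mathbf X$ and the rows of $\mathbf U$ and $\boldsymbol\Omega$ outside $\mathcal I$. The rows outside $\mathcal I$ now contribute to $y_k$ a Gaussian vector with known mean. On (16), its covariance satisfies
$$
\sigma^2\sum_{j\notin\mathcal I}\omega_{jk}h_jh_j^T\succeq\eta^2TT^T.
$$
Thus $y_k$ can be simulated by adding a known mean and independent Gaussian noise to $Ty_k^\circ$. The revealed rows, and hence the event (16), are independent of $(\mathbf U_{\mathcal I},\mathbf X,\mathbf Y^\circ)$. The bound follows. ∎

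## Appendix D: Proof of Proposition 3

The upper bound in (a) is Proposition 1. For (b), since $M$ is continuous and decreases to zero, we can write
$$
M^\cup(t)=pM(t_1)+(1-p)M(t_2)\quad\text{with}\quad pt_1+(1-p)t_2=t.
$$
Split the rows of $\mathbf V$ in proportions $p$ and $1-p$. Give the two groups fractions $pt_1/t$ and $(1-p)t_2/t$ of the measurements, and apply Proposition 1 to each. A group with no measurements is estimated by zero.

For the lower bounds, apply Lemma 1 with $\alpha=\delta\log n$ and $\beta=1/\log n$. Then
$$
|\mathcal I^c|=o(n),\qquad \alpha=\tilde O(n^{-1/3}),\qquad \eta^{-1}=\tilde O(1),
$$
and it suffices to bound $\mathsf{mmse}^\circ$.

### A. Removing the First Moment

Write $u_i=s_i\bar u_i$, with independent uniform signs $s_i$ and Gaussian rows $\bar u_i$. Reveal $(\bar{\mathbf U},\mathbf X)$ and condition on them. The error becomes
$$
\frac1n\sum_{i\in\mathcal I}\varrho_i\,\mathbb E\,\mathrm{Var}(s_i\mid\mathbf Y^\circ),\qquad
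\varrho_i=\frac{|\mathbf X^T\bar u_i|^2}K=(1+o(1))|\bar u_i|^2 .
$$

We have $\mathbf Y^\circ=\epsilon A\mathbf X+\tilde{\mathbf Y}$, where
$$
A=\sum_{j\in\mathcal I}q_ju_j^T,\qquad \tilde y_k=\sum_{j\in\mathcal I}q_j\xi_{jk}+\eta g_k.
$$
Round $A$ entrywise to the grid $n^{-5}\mathbb Z$, obtaining $\hat A$. Replacing $A$ by $\hat A$ shifts a Gaussian mean, so it changes the joint law of signs and observations by at most $n^{-5}\sqrt{mr}\,\|\mathbf X\|/\eta=o(1)$ in total variation. It therefore suffices to bound the error given $(\tilde{\mathbf Y},\hat A)$.

We use a chain-rule argument of the kind in [14]. Put $J_i=I(s_i;\hat A\mid\tilde{\mathbf Y},s_{<i})$. Pinsker's inequality and monotonicity under conditioning give
$$
\begin{aligned}
\mathbb E\,\mathrm{Var}(s_i\mid\tilde{\mathbf Y},\hat A)&\ge\mathbb E\,\mathrm{Var}(s_i\mid\tilde{\mathbf Y},\hat A,s_{<i})\\
&\ge\mathbb E\,\mathrm{Var}(s_i\mid\tilde{\mathbf Y},s_{<i})-2J_i
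\ \ge\ \mathbb E\,\mathrm{Var}(s_i\mid\tilde{\mathbf Y},s_{-i})-2J_i .
\end{aligned}\tag{17}
$$
The sum $\sum_iJ_i$ is at most the entropy of $\hat A$, which is $O(mr\log n)$. Hence $n^{-1}\sum_i\varrho_iJ_i=\tilde O(mr/n)=o(1)$.

It remains to analyze the estimation of one sign $s_i$, with all other signs known. Given $s_i$, the columns $\tilde y_k$ are then independent.

### B. Information in One Column

Fix $i$ and $k$, and suppress $k$. Let $p_\pm$ be the densities of $\tilde y$ under $s_i=\pm1$. Define
$$
\bar p=\frac{p_++p_-}2,\qquad \theta=\frac{p_+-p_-}{p_++p_-},\qquad
C=\sum_{j\in\mathcal I}\nu(z_j^2)q_jq_j^T+\frac{\eta^2}2I,\qquad \lambda=q_i^TC^{-1}q_i .
$$

The next lemma shows that, to leading order, the other rows hide $s_i$ at least as well as Gaussian noise with covariance $C$. It is a third-order, high-dimensional relative of the central limit theorem for Fisher information [12]. The proof uses Stein's resampling method [13].

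**Lemma 2.** With norms taken under $\bar p$,
$$
\|\theta\|_2\le\frac{|\kappa(z_i)|\,\lambda^{3/2}}{\sqrt6}+\tilde O(\alpha^2),\qquad \|\theta\|_4=\tilde O(\alpha^{3/2}).
$$

*Proof.* Assume $q_i\ne0$, since otherwise $\theta=0$.

*Step 1: Smoothing.* Under $\bar p$, write $\tilde y=S+\eta'g'$, where $\eta'=\eta/\sqrt2$ and $S$ contains the other half of the Gaussian noise. Split that half into independent pieces of variance at most $\alpha$ along the coordinate axes. With these extra indices,
$$
S=\sum_jq_j\xi_j,\qquad |q_j|^2\le\alpha,\qquad \sum_jq_jq_j^T\preceq2I,\qquad \mathrm{Cov}(S)=C.
$$
The $\xi_j$ are independent and centered, and each fixed moment is $\tilde O(1)$. Call their variances $\nu_j$. Both $\|C\|$ and $\|C^{-1}\|$ are $\tilde O(1)$.

Let $|f|\le1$ and $F(y)=\mathbb Ef(y+\eta'g')$. The derivatives of $F$ at $y$ are scaled Hermite coefficients of $f(y+\eta'\,\cdot)$. Bessel's and Hölder's inequalities give, for each fixed $l$,
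$$
\|\nabla^lF(y)\|_F^2\le\frac{l!}{\eta'^{2l}}\,\mathbb Ef(y+\eta'g')^2,\qquad
\|\partial_q^lF(S)\|_{4/3}\le\tilde O(|q|^l)\|f\|_{4/3}. \tag{18}
$$

Let $\xi^+$ be an independent variable with the law of $\xi_i$ under $s_i=1$. Under $s_i=-1$, the law of $\xi_i$ is that of $-\xi^+$. Therefore
$$
\mathbb E_{\bar p}[\theta f]=\tfrac12\,\mathbb E\big[F(S+q_i(\xi^+-\xi_i))-F(S+q_i(-\xi^+-\xi_i))\big].
$$
Expand around $S$ with remainder of order $100$, and average over $\xi^+$. Orders zero, one and two cancel. By (18),
$$
\mathbb E_{\bar p}[\theta f]=\frac{\kappa(\bar u_i\cdot x)}6\,\mathbb E\,\partial_{q_i}^3F(S)+\tilde O(\alpha^2)\|f\|_{4/3}+O(n^{-15}). \tag{19}
$$
The first term is $\tilde O(\alpha^{3/2})\|f\|_{4/3}$. Taking $f=\theta^3$ gives $\|\theta\|_4^4\le\tilde O(\alpha^{3/2})\|\theta\|_4^3+O(n^{-15})$, which proves the $L^4$ bound.

*Step 2: Approximate integration by parts.* Put
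$$
h=q_i/\sqrt\lambda,\qquad b(y)=h^TC^{-1}y,\qquad a_j=b(q_j).
$$
Then $\mathrm{Var}\,b(S)=\partial_hb=1$ and $\sum_ja_j\nu_jq_j=h$. Also $|h|=\tilde O(1)$, $\sum_ja_j^2=\tilde O(1)$ and $\max_j|a_j|=\tilde O(\sqrt\alpha)$.

For $l=0,1,2$, let $\psi_l=\mathrm{He}_l(b)\,\partial_h^{2-l}F$. The Hermite recursion gives the telescoping identity
$$
\mathrm{He}_3(b)F-\partial_h^3F=\sum_{l=0}^2(b\psi_l-\partial_h\psi_l). \tag{20}
$$
For $\psi=\psi_l$, we have
$$
\mathbb E[(b\psi-\partial_h\psi)(S)]=\sum_ja_j\,\mathbb E[\xi_j\psi(S)-\nu_j\partial_{q_j}\psi(S)].
$$
Let $\xi'_j$ be an independent copy of $\xi_j$, and put $\Delta_j=\xi'_j-\xi_j$. Exchanging the two copies gives $\mathbb E[\xi_j\psi(S)]=\mathbb E[\xi_j'\psi(S+q_j\Delta_j)]$.

Expand again around $S$ with remainder of order $100$. Order zero vanishes, and order one cancels $\nu_j\mathbb E\partial_{q_j}\psi$. Each order $2\le p<100$ contributes
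$$
\frac1{p!}\,\mathbb E\sum_ja_j\xi_j'\Delta_j^p\,\langle\nabla^p\psi(S),q_j^{\otimes p}\rangle . \tag{21}
$$
For every tensor $T$ of order $p$,
$$
\sum_j\langle T,q_j^{\otimes p}\rangle^2\le\alpha^{p-1}\sum_j\|T(q_j,\cdot)\|_F^2\le2\alpha^{p-1}\|T\|_F^2 .
$$
The product rule also gives
$$
\|\nabla^p\psi\|_F\le\tilde O(1)(1+b^2)\sum_{p'\le p+2}\|\nabla^{p'}F\|_F.
$$
Apply Cauchy–Schwarz to (21), first over $j$ and then in expectation. The variable $(1+b(S)^2)\big(\sum_ja_j^2\xi_j'^2\Delta_j^{2p}\big)^{1/2}$ has $L^2$ norm $\tilde O(1)$. By (18), the term (21) is therefore $\tilde O(\sqrt\alpha)\|f\|_2$.

Since $|f|\le1$, (18) also bounds the derivatives of $F$ everywhere. The Taylor remainders thus sum to
$$
\tilde O\Big(\sum_j|a_j||q_j|^{100}\Big)=\tilde O\big(\sqrt{m\alpha^{99}}\big)=O(n^{-15}).
$$

*Step 3: The constant.* The cumulants of $b(S)$ of orders three to six are $\tilde O(\sqrt\alpha)$. Hence $\mathbb E\,\mathrm{He}_3(b(S))^2=6+\tilde O(\sqrt\alpha)$. Since $\|F(S)\|_2\le\|f\|_2$, (20) gives
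$$
|\mathbb E\,\partial_h^3F(S)|\le\big(\sqrt6+\tilde O(\sqrt\alpha)\big)\|f\|_2+O(n^{-15}).
$$
Insert this into (19) with $f=\theta$, using $\partial_{q_i}^3=\lambda^{3/2}\partial_h^3$ and $\lambda=\tilde O(\alpha)$. Solving the resulting quadratic inequality proves the $L^2$ bound. ∎

### C. Combining the Columns

Restore the index $k$. Put $\gamma_{ik}=\|\theta_k\|_2^2$ and $\gamma_i=\sum_k\gamma_{ik}$. By Lemma 2,
$$
\sum_k\|\theta_k\|_3^3=\tilde O(K\alpha^{9/2})=o(1).
$$

The posterior mean of $s_i$ is $\tanh(\sum_k\mathrm{artanh}\,\theta_k)$. It differs from $\tanh(\sum_k\theta_k)$ by at most $16\sum_k|\theta_k|^3$. To see this, use $|\mathrm{artanh}\,y-y|\le|y|^3$ if all $|\theta_k|\le1/2$, and the trivial bound $2$ otherwise.

Given $s_i$, the column $\tilde y_k$ has density $(1+s_i\theta_k)\bar p_k$. Hence $s_i\theta_k$ has mean $\gamma_{ik}$, second moment $\gamma_{ik}+O(\|\theta_k\|_3^3)$, and third absolute moment $O(\|\theta_k\|_3^3)$. Replace these variables one at a time by independent $\mathcal N(\gamma_{ik},\gamma_{ik})$ variables. By Taylor's theorem, each replacement changes the expected $\tanh$ of the sum by $O(\|\theta_k\|_3^3)$. Thus, uniformly in $i$,
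$$
\mathbb E\,\mathrm{Var}(s_i\mid\tilde{\mathbf Y},s_{-i})=\mathbb E\,\mathcal E(\gamma_i)+o(1). \tag{22}
$$

We now bound $\gamma_i$. Let $\tau_k^2=\nu(|x_k|^2/r)$, which lies in $[\epsilon\sigma^2,\log^2n]$ w.o.p. Applying (T2) over the independent rows $\bar u_j$ gives
$$
\sum_{j\in\mathcal I}\nu(z_{jk}^2)q_jq_j^T=\tau_k^2Q+\tilde O(\sqrt\alpha).
$$
With $\eta_1^2=\eta^2/(2\log^2n)$, it follows that $C_k\succeq(1-o(1))\tau_k^2(Q+\eta_1^2I)$. Define
$$
\ell_i=q_i^T(Q+\eta_1^2I)^{-1}q_i .
$$
These numbers depend only on the sketch, and they satisfy $\ell_i=\tilde O(\alpha)$ and $\sum_{i\in\mathcal I}\ell_i\le m$. Lemma 2 and concentration over the $x_k$ give, w.o.p. and for all values of $s_{-i}$,
$$
\gamma_i\le(1+o(1))\,\ell_i^3\sum_k\frac{\kappa(z_{ik})^2}{6\tau_k^6}+\tilde O(K\alpha^{7/2})
=(1+o(1))K\ell_i^3\,\Gamma(\bar u_i)+o(1).
$$
Combine this with (17) and (22), and average over $\bar u_i$. We obtain, uniformly in $\mathbf H$,
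$$
\mathsf{mmse}(\mathbf H)\ge\frac1n\sum_{i\in\mathcal I}M(K^{1/3}\ell_i)-o(1). \tag{23}
$$

Adding the indices outside $\mathcal I$, with $\ell_i=0$, changes the right side by $o(1)$. Since $M^\cup$ is convex and nonincreasing, Jensen's inequality bounds it below by $M^\cup(K^{1/3}m/n)-o(1)$. This proves (b).

For Gaussian $\mathbf H$, (6) and Lemma 1 give $\ell_i\ge P_{ii}/(1+\eta_1^2)=(1-o(1))\delta$ for $i\in\mathcal I$. Since $\sum_i\ell_i\le\delta n$, all but $o(n)$ of the $\ell_i$ equal $(1+o(1))\delta$. Now (23) proves (a). ∎

## Appendix E: Proofs of Propositions 4 and 5

### A. An Information Bound

**Lemma 3.** In (15), let $n'=|\mathcal I|$ and $\mu_4=\mathbb E\xi_{11}^4$, which is bounded uniformly in $r$. If $K>r+1$, then
$$
\mathsf{mmse}^\circ\ge\frac{n'}n\Big(1-\frac{r+1}K\Big)\exp\Big\{-\frac m{n'}\Big[\log\Big(1+\frac{2K}{r\eta^2}\Big)+\frac{2\mu_4\alpha K}{r\eta^4}\Big]\Big\}. \tag{24}
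$$

*Proof.* Let $A=\sum_{j\in\mathcal I}q_ju_j^T$. Split the Gaussian noise in (15) into two independent halves. Let $\mathbf Y_1$ be $\epsilon A\mathbf X$ plus one half, and let $\mathbf Y_2=\mathbf Y^\circ-\mathbf Y_1$. These are independent given $(\mathbf U,\mathbf X)$, so
$$
J:=I(\mathbf U_{\mathcal I};\mathbf Y^\circ\mid\mathbf X)\le I(\mathbf U_{\mathcal I};\mathbf Y_1\mid\mathbf X)+I(\mathbf U_{\mathcal I};\mathbf Y_2\mid\mathbf X).
$$

Given $\mathbf X$, the signal in $\mathbf Y_1$ lies in a space of dimension $dr$. Its expected energy is at most $dK$. The Gaussian capacity bound shows that the first term is at most $\frac{mr}2\log(1+2K/(r\eta^2))$.

The columns of $\mathbf Y_2$ are independent given $(\mathbf U,\mathbf X)$, so the second term is at most the sum of their informations. Apply the chain rule over the rows $j$ within each column. In the $j$-th term, reveal all $u_l$ and $\xi_{lk}$ with $l\ne j$. These are independent of $u_j$ given $\mathbf X$, so this can only increase the information. What remains is the scalar observation $(\sqrt2|q_j|/\eta)\xi_{jk}+g$.

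Since $\xi_{jk}$ is centered given $(u_j,x_k)$, (5) bounds the information in this observation by $\mu_4|q_j|^4/\eta^4$. The sum over $j$ and $k$ is at most $\mu_4\alpha mK/\eta^4$.

Finally, let $\Sigma=\mathbf{XX}^T/K$. Then $n\,\mathsf{mmse}^\circ$ is the least expected squared error for $\mathbf U_{\mathcal I}\Sigma^{1/2}$. The Gaussian maximum-entropy inequality gives
$$
\log\frac{n\,\mathsf{mmse}^\circ}{n'}\ge\frac1r\,\mathbb E\log\det\Sigma-\frac{2J}{n'r}.
$$
By Jensen's inequality and the inverse Wishart mean,
$$
\frac1r\,\mathbb E\log\det\Sigma\ge-\log\Big(\frac1r\,\mathbb E\,\mathrm{tr}\,\Sigma^{-1}\Big)=\log\Big(1-\frac{r+1}K\Big).
$$
This proves (24). ∎

The side information in Remark 4 adds at most $\frac{n'r}2\log(1+s)$ to $J$, which justifies that remark.

### B. Proof of Proposition 4

Suppose $m=o(\sqrt{rn})$. Fix a small $\beta$ and take $\alpha=\delta/\beta$ in Lemma 1, so that $n'\ge(1-4\beta)n$. We have $\delta\log n\to0$ and $\delta^2K/r\to0$. Thus both the failure probability in Lemma 1 and the exponent in (24) tend to zero. The limit inferior of the error is at least $1-4\beta$, and we let $\beta\to0$.

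Now suppose $m\le m_*/\Lambda^3$, and argue along subsequences. If $r>n^{1/3}/\Lambda^5$, then $m=o(\sqrt{rn})$ and the previous case applies. Otherwise $m=o(n^{2/3})$. Pad $\mathbf H$ with zero rows, apply Proposition 3(b), and let $t\to0$. This proves (a).

Part (b) is Proposition 1 with $t=\infty$, applied along subsequences on which $r$ is fixed or diverges. ∎

### C. Proof of Proposition 5

Here write $\delta=\rho^{3/4}$ for the limit of $m/n$.

*(a)* Fix $\beta\in(0,1)$, and take $\rho$ small enough that $\delta<\epsilon\beta/1000$. In the proof of Lemma 1, take all $\pi_j=1$ and let $\mathcal R$ be the first $\lfloor\beta n\rfloor$ indices.

W.o.p., every column has at least $0.9\epsilon\beta n$ sampled entries in $\mathcal R$. Then (T1), with $s=\sqrt m$, gives w.o.p.
$$
\sum_{j\in\mathcal R}\omega_{jk}h_jh_j^T\succeq\frac{\epsilon\beta}2\,\mathbf{HH}^T\quad\text{for all }k,\qquad \max_jP_{jj}\le2\delta.
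$$
The first inequality is (16). So the reduction holds with $\alpha=2\delta$ and $n'/n\to1-\beta$, and (24) gives
$$
\liminf_{n\to\infty}\mathsf{mmse}(\mathbf H)\ge(1-\beta)(1-\rho)\exp\Big\{-\frac\delta{1-\beta}\Big[\log\Big(1+\frac2{\rho\eta^2}\Big)+\frac{4\mu_4\delta}{\rho\eta^4}\Big]\Big\}.
$$
Since $\delta^2/\rho=\sqrt\rho$, letting $\rho\to0$ and then $\beta\to0$ proves (a).

*(b)* We use the notation of [1, Algorithm 2]. Put
$$
a=rq_h^{(1)},\qquad b=q_x^{(1)},\qquad V=1-ab,\qquad \mathcal J=\frac{q_z^{(1)}-ab}{V^2}.
$$
For Gaussian priors, the first-layer updates are
$$
a\leftarrow\frac{b\mathcal J}{\rho+b\mathcal J},\qquad b\leftarrow\frac{a\mathcal J}{\rho+a\mathcal J}.
$$
The known, noiseless second layer gives $\Sigma^{(x,2)}=(\chi-q_x^{(2)})/\delta\le\chi/\delta$, where $\chi=\epsilon(1+\sigma^2)$.

In the scalar channel defining $q_z^{(1)}$, we have $z=z_0+z_1$, with $z_0\sim\mathcal N(0,ab)$ known and $z_1\sim\mathcal N(0,V)$ independent of it. The observation is $y=\omega(z+\sigma w)+\sqrt{\Sigma^{(x,2)}}\,g$. By Cauchy–Schwarz,
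$$
q_z^{(1)}-ab=\mathbb E\big(\mathbb E[z_1\mid z_0,y]\big)^2\ge\frac{(\mathbb Ez_1y)^2}{\mathbb Ey^2}=\frac{\epsilon^2V^2}{\chi+\Sigma^{(x,2)}}.
$$
Therefore $\mathcal J/\rho\ge G:=\epsilon\delta/(2(1+\sigma^2)\rho)$.

If $G\le1$, the claimed bound exceeds one and is trivial. Otherwise, each iteration sends $c=\min\{a,b\}$ to at least $Gc/(1+Gc)$. From any positive start, $\liminf c\ge1-1/G$. The predicted error is at most $1-ab$, whose limit superior is at most $2/G=4(1+\sigma^2)\rho^{1/4}/\epsilon$. ∎
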